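# The Price of Error Exponent Maximization in Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Kayaalp and Sayed showed that the error exponent of geometric social learning, under a given true hypothesis, can be increased by tuning the Perron vector of the combination policy. This work determines how long the agents may have to wait for that gain. We consider $K$ agents and $M$ hypotheses, with correctly specified likelihoods on finite alphabets and uniform initial beliefs. Policies may vary with time but not with the observations. A doubly-stochastic policy delivers any fraction $\alpha<1/2$ of the optimal exponent in polynomial time. For $\alpha>1/2$, on every strongly connected, non-complete graph with self-loops and vertex connectivity $\kappa$, the best policy needs $(\alpha/(1-\alpha))^{\min\{K-\kappa,\,M-1\}}$ steps on the worst learning task, up to polynomial factors. Here "polynomial" refers to $K$, $\log M$, a bound on the log-likelihoods, and the inverse of the optimal exponent. We also find the exact worst-case trade-off between the error exponent and the convergence rate of the beliefs.**

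***Index Terms*—social learning, combination policy, error exponent, finite-time lower bounds, vertex connectivity.**

## I. Introduction

In social learning (SL), networked agents identify an unknown hypothesis by updating their beliefs with private observations and pooling them with those of their neighbors [2]–[4]. Under geometric pooling, the combination policy affects the asymptotic learning rates only through its Perron vector. This holds for the *convergence rate* of the beliefs [2], [3] and for the *error exponent* of the decisions [5], [6].

When the error probability is averaged over a prior on the hypotheses, doubly-stochastic policies already attain the optimal exponent [5], [6]. Hu, Kayaalp and Sayed [1] studied the error probability under a given true hypothesis, where other policies can do better. They bounded the exponent by a sum of individual exponents, and showed that a policy attaining this bound must have Perron entries in prescribed proportions. They also observed that this prescription differs from the one that speeds up the beliefs. How large can this conflict be? And how long does it take before the optimized exponent describes the actual error probability?

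Earlier work suggests that the wait should be modest. For adaptive SL at low signal-to-noise ratio, the policy has little effect on the transient [7]. Decentralization costs at most a constant factor in error probability for the rule analyzed in [6]. That factor is computed for binary Gaussian problems in [8], and a limit for the best decentralized strategy is given in [9]. Particular averaging weights can be exponentially slow [10], and vertex cuts obstruct fast mixing [11]. However, on an undirected graph, a small perturbation of any stationary distribution allows a polynomial relaxation time [12]. One might therefore hope to avoid a long transient by giving up a little of the exponent.

We show that one may have to give up half of it. Our results concern the correctly specified model of [1].

- Theorem 1 gives the exact fraction of the best convergence rate that can always be combined with a fraction $\alpha$ of the best error exponent. It is of order $1/K$ for $\alpha\le 1/2$ and exponentially small in $\min\{K,M\}$ for $\alpha>1/2$.
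- Theorem 2 bounds, from both sides, the smallest error probability that a given agent can have at a given time. The bounds are expressed by the optimization problem of [1] with added vertex-cut constraints.
- Theorem 3, the main result, determines on every non-complete graph the worst-case time needed to obtain a fraction $\alpha$ of the optimal exponent, up to polynomial factors. The lower bound covers all time-varying policies that do not depend on the observations, and a constant policy matches it.

The obstruction comes from the proportionality conditions of [1]. Each hypothesis asks for a moderate ratio between two centralities, but the ratios multiply across hypotheses. The agents at the end of such a chain must have very small weights, so they cannot relay information quickly.

Notation: Random variables are in boldface. For a vector $\pi$, we write $\pi(S)=\sum_{u\in S}\pi_u$ and denote its ordered entries by $\pi_{(1)}\le\dots\le\pi_{(K)}$. Constants in $O_\alpha(\cdot)$ depend only on $\alpha$.

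## II. Problem Formulation

### A. Observation Models

There are $K\ge2$ agents and $M\ge2$ hypotheses $\theta_1,\dots,\theta_M$, of which $\theta_1$ is true. At time $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta_1)$, independently across agents and time. A *task* is a family of likelihoods $L_k(\cdot|\theta)$ with the following two properties.

**Assumption 1.** *For each $\theta\ne\theta_1$, some agent $k$ has $L_k(\cdot|\theta)\neq L_k(\cdot|\theta_1)$.* □

**Assumption 2.** *The signal spaces are finite, and $L_k(\xi|\theta)\ge e^{-B}$ for all $k,\xi,\theta$ and some $B\ge1$.* □

### B. Social Learning Rule

Agent $k$ receives information from a set $\mathcal N_k$ of neighbors and computes

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell\in\mathcal N_k}\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k,i}}. \tag{1}$$

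**Assumption 3.** *The directed graph with edges $\ell\to k$ for $\ell\in\mathcal N_k$ is strongly connected, every agent has a self-loop, and the initial beliefs are uniform.* □

A *policy* is a sequence of left-stochastic matrices $A_i=[a_{\ell k,i}]$ with $a_{\ell k,i}=0$ for $\ell\notin\mathcal N_k$. Edges may be left unused. As in [1], the policy may depend on the task and on the true hypothesis, but not on the observations. It is *constant* if all $A_i$ equal one primitive matrix.

A set $S$ of agents *separates* $\ell$ from $k\neq \ell$ if it contains neither of them and meets every path from $\ell$ to $k$. For a non-complete graph, the *vertex connectivity* $\kappa\in[1,K-2]$ is the smallest size of a separating set.

### C. Decision Making Rule

Let $\boldsymbol x_{k,i}(\theta)=\log[L_k(\boldsymbol\xi_{k,i}|\theta_1)/L_k(\boldsymbol\xi_{k,i}|\theta)]$. Iterating (1) gives

$$\boldsymbol\lambda_{k,n}(\theta)\triangleq\log\frac{\boldsymbol\mu_{k,n}(\theta_1)}{\boldsymbol\mu_{k,n}(\theta)}=\sum_{m=1}^n\sum_{\ell=1}^K w_{\ell,m}\,\boldsymbol x_{\ell,n+1-m}(\theta), \tag{2}$$

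where $w_{\ell,m}=[A_{n+1-m}\cdots A_n]_{\ell k}$. The vector $w_m$ is the law, after $m$ moves, of a *backward walk* that starts at $k$ and moves from each agent to one of its neighbors. Agents select the hypothesis of largest belief, and ties count as errors:

$$p_{k,n}\triangleq\mathbb P\big(\exists\theta\ne\theta_1:\boldsymbol\lambda_{k,n}(\theta)\le0\big).$$

The function $f_{k,\theta}(s)\triangleq-\log\mathbb E\,e^{-s\boldsymbol x_{k,i}(\theta)}$ is concave and vanishes at $0$ and $1$. It is therefore nonnegative on $[0,1]$ and nonpositive elsewhere. For a probability vector $\pi$, define

$$\Phi(\pi)\triangleq\min_{\theta\ne\theta_1}\max_{t\ge0}\sum_kf_{k,\theta}(t\pi_k),\qquad I(\pi)\triangleq\min_{\theta\ne\theta_1}\sum_k\pi_k\,\mathbb E\,\boldsymbol x_{k,i}(\theta). \tag{3}$$

For a constant policy with Perron vector $\pi$, these are the error exponent [5] and the convergence rate of the beliefs [2]. Let $\Phi^\star$ and $I^\star$ be their suprema over $\pi$. The upper bound of [1] is

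$$\Phi^\star\le\bar\Phi\triangleq\min_{\theta\neq\theta_1}\sum_k\max_sf_{k,\theta}(s).$$

Let $x^-_{k,\theta}\ge0$ be the largest value of $-\boldsymbol x_{k,i}(\theta)$. It is positive whenever agent $k$ distinguishes $\theta$ from $\theta_1$. Assumption 2 gives

$$f_{k,\theta}(s)\le B-s\,x^-_{k,\theta},\qquad s\ge0. \tag{4}$$

Hence $\Phi^\star\le KB$, and $\Phi$ is positive and continuous on positive vectors. Since $\Phi$ is lower semicontinuous on the simplex, $\Phi^\star$ is also its supremum over positive vectors.

For $\alpha\in(0,1)$, the *settling time* of a policy is

$$T_\alpha\triangleq\inf\big\{T\ge1:\ p_{k,n}\le e^{-\alpha n\Phi^\star}\text{ for all }k\text{ and all }n\ge T\big\}.$$

Throughout the paper,

$$b\triangleq\frac{\alpha}{1-\alpha}.$$

## III. Main Results

### A. How Unequal the Centralities Must Be

We first show that a fraction $\alpha$ of the optimal exponent can be kept while limiting the spread of the Perron vector.

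**Lemma 1.** *Consider any task.*

*(a) If $\alpha\le1/2$, every $\pi$ with $\pi_{(1)}\ge b\,\pi_{(K)}$ satisfies $\Phi(\pi)\ge\alpha\bar\Phi$.*

*(b) If $\alpha>1/2$, there is a positive $\pi$ with $\Phi(\pi)\ge\alpha\Phi^\star$ and*

$$\pi_{(j+d)}\le b^{\min\{d,M-1\}}\,\pi_{(j)},\qquad 1\le j\le j+d\le K. \tag{5}$$

*Proof.* For $f=f_{k,\theta}$ and $s,s'\ge0$, we have $f(s')\ge\alpha f(s)$ in each of the following cases:

$$\text{(i) }\ \alpha s\le s'\le\alpha s+1-\alpha,\qquad\quad\text{(ii) }\ s>1\text{ and }s'\le\alpha s.$$

In case (i), write $s'=\alpha s+(1-\alpha)u$ with $u\in[0,1]$, and use concavity and $f(u)\ge0$. In case (ii), $f(s')\ge(s'/s)f(s)\ge\alpha f(s)$ because $f(s)\le0$.

For (a), the numbers $s'_k=(1-\alpha)\pi_k/\pi_{(K)}$ lie in $[\alpha,1-\alpha]$. Apply (i) with $s\in[0,1]$ a maximizer of $f_{k,\theta}$.

For (b), take a positive probability vector $\nu$, and label the agents so that $y_k=\log\nu_k$ is nondecreasing. For each $\theta\ne\theta_1$, let $t_\theta$ attain the maximum in (3) for $\nu$. Let $k_\theta$ be the largest $k$ with $t_\theta\nu_k\le1$, which exists because that maximum is positive. Put

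$$J_\theta=[y_{k_\theta}-\log b,\ y_{k_\theta}],\qquad J=\bigcup_{\theta\ne\theta_1}J_\theta.$$

With $|\cdot|$ denoting length, define the probability vector $\pi$ by

$$\log(\pi_{k+1}/\pi_k)=\min\big\{\log b,\ |J\cap[y_k,y_{k+1}]|\big\}.$$

Since $|J|\le(M-1)\log b$, (5) holds. Moreover, no gap between consecutive logarithms has grown.

Fix $\theta$, and set $s_k=t_\theta\nu_k$ and $s'_k=\alpha s_{k_\theta}\pi_k/\pi_{k_\theta}$. There are three cases.

- If $k>k_\theta$, then $s_k>1$ and $s_k'\le\alpha s_k$, so (ii) applies.
- If $y_k\in J_\theta$, all gaps between $k$ and $k_\theta$ are unchanged, so $s'_k=\alpha s_k$ and (i) applies.
- If $y_k$ lies below $J_\theta$, the new gaps between $k$ and $k_\theta$ add up to at least $|J_\theta|=\log b$. Thus $\alpha s_k\le s'_k\le\alpha/b=1-\alpha$, and (i) applies.

Summing over $k$ gives $\Phi(\pi)\ge\alpha\Phi(\nu)$. Finally, let $\Phi(\nu)\to\Phi^\star$. The probability vectors satisfying (5) form a compact set of positive vectors, so any limit point of the resulting $\pi$ has the required properties. □

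At $\alpha=1/2$, part (a) says that the uniform vector achieves at least $\bar\Phi/2$. This special case is the classical fact that the Bhattacharyya distance is at least half the Chernoff information.

We next construct tasks on which the ratio $b$ cannot be improved. For $g,h>0$, a *$(g,h)$-coin* is a bit with two possible laws $P$ and $Q$ such that $\boldsymbol x=\log(P/Q)$ takes the values $g$ and $-h$. These laws exist and are determined by $P(\boldsymbol x=-h)=(1-e^{-g})/(e^h-e^{-g})$. In particular,

$$(1-e^{-g})e^{-h}\le P(\boldsymbol x=-h)\le e^{-h},\qquad\mathbb E_P\,e^{-s\boldsymbol x}\le e^{-sg}+e^{-(1-s)h}. \tag{6}$$

Fix $c\in(0,\alpha)$, and put $\delta=(\alpha-c)/3$ and $r=c/(1-c)$. Choose $1\le D\le M-1$, disjoint nonempty sets of agents $V_0,\dots,V_D$, and numbers $H_1,\dots,H_D\ge\delta^{-1}\log(eK/\delta)$. In the associated *chain task*, for each $j=1,\dots,D$:

- each agent in $V_{j-1}$ observes a $\big((1-c)/|V_{j-1}|,\ H_j\big)$-coin;
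- each agent in $V_j$ observes an $\big(H_j,\ c/|V_j|\big)$-coin;
- these coins follow $Q$ under $\theta_{j+1}$, and $P$ under the other hypotheses among $\theta_1,\dots,\theta_{D+1}$.

All coins are independent. Any further hypotheses have the same likelihoods as $\theta_2$, and agents without coins observe a constant. Each agent has at most two coins, so (6) and its counterpart for $Q$ allow us to take

$$B=2\max_jH_j+2\log\big(2K/\min\{c,1-c\}\big). \tag{7}$$

**Lemma 2.** *A chain task has $\Phi^\star=\bar\Phi\ge1-2\delta$, and a positive vector attains this value. Given weights $w_{\ell,m}\ge0$ for $m=1,\dots,n$, let $W_j$ be the average of $\sum_mw_{\ell,m}$ over $\ell\in V_j$. If $W_{j-1}\le rW_j$ for some $j$, then*

$$\mathbb P\Big(\sum_{m,\ell}w_{\ell,m}\,\boldsymbol x_{\ell,n+1-m}(\theta_{j+1})\le0\Big)\ge e^{-n(c+\delta)}>e^{-\alpha n\Phi^\star}.$$

*Proof.* Each coin attached to $\theta_{j+1}$ has one parameter equal to $H_j$. Call the other one $u$. These values $u$ add up to $1$. Use (6) with $s=1-\delta$ for the coins of $V_{j-1}$ and with $s=\delta$ for those of $V_j$. In both cases,

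$$f(s)\ge-\log\big(e^{-(1-\delta)u}+e^{-\delta H_j}\big)\ge(1-\delta)u-e^{1-\delta H_j}\ge(1-\delta)u-\delta/K.$$

Summing gives $\bar\Phi\ge1-2\delta$.

For $\theta_{j+1}$, the functions $f_{k,\theta_{j+1}}$ share one positive maximizer on $V_{j-1}$ and another on $V_j$. Take a positive $\pi$ that is constant on each $V_j$, with the ratio between consecutive sets equal to the ratio of these maximizers. This is the proportionality condition of [1], and it gives $\Phi(\pi)=\bar\Phi$.

Now consider the event that $\boldsymbol x_{\ell,i}(\theta_{j+1})=-c/|V_j|$ for all $\ell\in V_j$ and all $i\le n$. By (6), its probability is at least

$$\big[(1-e^{-H_j})^Ke^{-c}\big]^n\ge e^{-n(c+2Ke^{-H_j})}\ge e^{-n(c+\delta)}.$$

The log-likelihood ratios in $V_{j-1}$ never exceed $(1-c)/|V_{j-1}|$. On this event the weighted sum is therefore at most $(1-c)W_{j-1}-cW_j\le0$. Finally, $c+\delta=\alpha-2\delta<\alpha(1-2\delta)\le\alpha\Phi^\star$. □

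### B. Error Exponent Versus Convergence Rate

For given $K$ and $M$, the fraction of the best convergence rate that is always compatible with a fraction $\alpha$ of the best exponent is

$$\beta(\alpha)\triangleq\inf_{\text{tasks}}\ \sup\big\{I(\pi)/I^\star:\ \pi\text{ positive},\ \Phi(\pi)\ge\alpha\Phi^\star\big\}.$$

The infimum places no restriction on $B$.

**Theorem 1.** *Let $D=1$ if $\alpha\le1/2$, and $D=\min\{K,M\}-1$ if $\alpha>1/2$. Then*

$$\beta(\alpha)=\frac1{1+b+\dots+b^{D-1}+(K-D)\,b^D}. \tag{8}$$

*Proof.* We first show that the value (8) is always achievable. If $\alpha\le1/2$, let $\nu$ maximize $I$, and take $\pi_k\propto\max\{\nu_k,b\nu_{(K)}\}$. Lemma 1(a) applies to $\pi$. The normalizing constant is at most $1+(K-1)b$, so $I(\pi)\ge I^\star/(1+(K-1)b)$. If $\alpha>1/2$, take $\pi$ from Lemma 1(b). Summing (5) over $d$ with $j=1$ shows that $\pi_{(1)}$ is at least the right-hand side of (8). Moreover, $I(\pi)\ge\pi_{(1)}I^\star$.

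For the converse, take a chain task with $|V_0|=K-D$ and singletons $V_1,\dots,V_D$, where $V_D=\{z\}$. Suppose $\Phi(\pi)\ge\alpha\Phi^\star$. The Chernoff bound gives $\mathbb P(\sum_\ell\pi_\ell\boldsymbol x_{\ell,1}(\theta)\le0)\le e^{-\alpha\Phi^\star}$ for all $\theta\neq\theta_1$. Lemma 2 with $n=1$ and $w_1=\pi$ then forces $W_{j-1}>rW_j$ for every $j$. Hence

$$\pi_z\le\big(1+r+\dots+r^{D-1}+(K-D)r^D\big)^{-1}.$$

For the agent $\ell$ in $V_j$, $j\ge1$, the mean $d_j=\mathbb E\,\boldsymbol x_{\ell,1}(\theta_{j+1})$ is at least $(1-e^{-c})H_j-1$. The corresponding means in $V_{j-1}$ are at most $1$. Hypothesis $\theta_{D+1}$ thus gives $I(\pi)\le\pi_zd_D+1$.

Let $H_1,\dots,H_{D-1}\to\infty$ with $H_D$ fixed. Positive vectors concentrated near $z$ show that $\liminf I^\star\ge d_D$. Therefore $\beta(\alpha)$ is at most the displayed bound on $\pi_z$ plus $1/d_D$. Letting $H_D\to\infty$ and then $c\uparrow\alpha$ proves (8). □

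For example, with $M\ge K$, keeping half of the optimal exponent guarantees a fraction $1/K$ of the best convergence rate. Keeping two thirds guarantees only $1/(2^K-1)$. The convergence rate has been criticized as a performance measure [8], and the remaining results concern the error probability alone.

### C. The Error Exponent at a Finite Time

The next lemma bounds the cost of using transient weights in place of $\pi$.

**Lemma 3.** *Let $\pi$ be a probability vector. If the nonnegative weights in (2) satisfy $|w_{\ell,m}-\pi_\ell|\le\varepsilon_m\pi_\ell$ for all $\ell$ and $m$, then*

$$p_{k,n}\le M\exp\Big(-n\Phi(\pi)+2KB\sum_{m=1}^n\varepsilon_m\Big).$$

*Proof.* Fix $\theta$ and omit it from the notation. Let $t$ attain the maximum in (3), and put $s_\ell=t\pi_\ell$. Since $\sum_\ell f_\ell(s_\ell)\ge0$, (4) gives $\sum_\ell s_\ell x_\ell^-\le KB$.

For $\rho\in[0,1]$, concavity and (4) give $f_\ell(\rho s_\ell)\ge\rho f_\ell(s_\ell)\ge f_\ell(s_\ell)-(1-\rho)B$. For $\rho>1$, the definition of $x_\ell^-$ gives $f_\ell(\rho s_\ell)\ge f_\ell(s_\ell)-(\rho-1)s_\ell x_\ell^-$. Consequently,

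$$\sum_\ell f_\ell(tw_{\ell,m})\ge\Phi(\pi)-2KB\varepsilon_m.$$

Apply the Chernoff bound to (2), followed by a union bound over $\theta$. □

For an agent $k$ and $N\ge1$, we add cut constraints to the optimization problem of [1]:

$$\Phi_k^\star(N)\triangleq\sup\big\{\Phi(\pi):\ \pi_\ell\le N\pi(S)\text{ whenever }S\text{ separates }\ell\text{ from }k\big\}. \tag{9}$$

**Theorem 2.** *Under Assumptions 1–3, fix an agent $k$ and a time $n\ge1$.*

*(a) Every policy satisfies*
$$p_{k,n}\ge\frac1{4n}\exp\big(-n\Phi_k^\star(n)-4KB\sqrt n\big).$$

*(b) For each $N\ge1$, some policy, which may depend on $k$ and $n$, satisfies*
$$p_{k,n}\le M\exp\big(-n\Phi_k^\star(N)+3K^4BN\big).$$

*Proof.* (a) Let $\bar w=\frac1n\sum_mw_m$. If $S$ separates $\ell$ from $k$, the backward walk must visit $S$ before reaching $\ell$. The probability that it visits $S$ within $n$ moves is at most $n\bar w(S)$. This bounds each $w_{\ell,m}$, and so

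$$\bar w_\ell\le n\,\bar w(S). \tag{10}$$

Thus $\bar w$ is feasible in (9) with $N=n$. Hence there is a $\theta$ for which $\varphi(t)=\sum_\ell f_{\ell,\theta}(t\bar w_\ell)$ is at most $\Phi^\star_k(n)$ for all real $t$.

Put $\boldsymbol y_i=\sum_\ell\bar w_\ell\boldsymbol x_{\ell,i}(\theta)$ and $\boldsymbol z=\sum_{i\le n}\boldsymbol y_i$. Shifting the $n$ observation times cyclically in (2) yields $n$ variables, each distributed as $\boldsymbol\lambda_{k,n}(\theta)$, whose average is $\boldsymbol z$. If $\boldsymbol z\le0$, one of them is nonpositive. Therefore

$$\mathbb P(\boldsymbol z\le0)\le n\,p_{k,n}.$$

We bound the left-hand side by a change of measure in the style of [13]. It equals $1$ if $\boldsymbol y_i\equiv0$. Otherwise $\boldsymbol y_i$ takes both signs. Let $\mathbb Q_t$ tilt the observations at each time by the density $\boldsymbol\rho_i=e^{\varphi(t)-t\boldsymbol y_i}$. The probability $\mathbb Q_t(\boldsymbol z\le0)$ is continuous in $t$, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Choose $t$ so that it equals $1/2$.

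Assumption 2 gives $\boldsymbol\rho_i\le e^{KB}$, and $\rho\log^2\rho\le1$ on $(0,1]$. Hence

$$\operatorname{Var}_{\mathbb Q_t}(t\boldsymbol z)\le n\,\mathbb E_{\mathbb Q_t}\log^2\boldsymbol\rho_1\le n(K^2B^2+1)\triangleq\sigma^2.$$

Zero is a median of $t\boldsymbol z$, so its mean has absolute value at most $\sigma$. By Chebyshev's inequality, the event $\{\boldsymbol z\le0,\ |t\boldsymbol z|\le3\sigma\}$ has $\mathbb Q_t$-probability at least $1/4$. On this event, $d\mathbb P/d\mathbb Q_t\ge e^{-n\varphi(t)-3\sigma}$. Since $3\sigma\le4KB\sqrt n$, part (a) follows.

(b) Choose $\pi$ feasible in (9) with $n\Phi(\pi)\ge n\Phi_k^\star(N)-1$. Let $\ell\ne k$ have $\pi_\ell>0$. The agents $u\ne k,\ell$ with $\pi_u<\pi_\ell/(KN)$ have total mass below $\pi_\ell/N$, so they do not separate $\ell$ from $k$. There is therefore a simple path from $\ell$ to $k$ whose interior agents all satisfy $\pi_\ell\le KN\pi_u$.

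Let a walker start at $k$, draw a destination $\ell$ from $\pi$, follow the corresponding path backward, and then stay at $\ell$. Define column $u$ of $A_{n+1-m}$ as the conditional law of its position after $m$ moves, given position $u$ after $m-1$ moves. Where this is undefined, use the self-loop. By induction, $w_m$ is the law of the walker after $m$ moves.

Thus $w_m=\pi$ for $m\ge K$, and $0\le w_{u,m}\le\pi_u+K^2N\pi_u$ for all $m\ge1$. Lemma 3 applies with $\sum_m\varepsilon_m\le K^3N$, which proves (b). □

Part (a) implies that no time-varying policy has an asymptotic exponent above $\Phi^\star$. Hence $\Phi^\star$ remains the right benchmark for this larger class of policies.

### D. The Settling Time

To serve all agents at all times, we need a constant policy with a short transient. The following construction avoids routing through the least central agents. Its analysis uses the Nash inequality method [14].

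**Lemma 4.** *Let the graph have vertex connectivity $\kappa$, let $\pi$ be positive, and put $R=32K^4/\pi_{(\kappa)}$. There is a constant policy $A$ with Perron vector $\pi$ such that, for every $k$,*

$$\sum_{m\ge1}\max_\ell\Big|\frac{[A^m]_{\ell k}}{\pi_\ell}-1\Big|=O(R\log R).$$

*Proof.* Put $q=\pi_{(\kappa)}/(4K)$. Call an agent $u$ *light* if $\pi_u<q$, and *heavy* otherwise. Let $\mathcal C$ be the set left after deleting the $\kappa-1$ agents with the smallest entries. All its members are heavy, and every superset of $\mathcal C$ induces a strongly connected graph.

Define a flow $F(u,\ell)$ on the moves from $u$ to $\ell\in\mathcal N_u\setminus\{u\}$ by superposing the following:

- a flow $q/(4K)$ along a closed walk that stays among the heavy agents, visits all of them, and leaves each at most $K$ times (concatenate simple paths);
- for each light $u$, a flow $\pi_u$ along a simple cycle through $u$ in $\mathcal C\cup\{u\}$.

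The outflow of a light agent $u$ is exactly $\pi_u$. The outflow of a heavy agent $\ell$ is at most $q/4$, plus $Kq$ if $\ell\in\mathcal C$, and hence at most $\pi_\ell/2$. Set $a_{\ell u}=F(u,\ell)/\pi_u$ for $\ell\ne u$, and put the remaining weight on the diagonal. Then $A$ is primitive, and flow conservation gives $A\pi=\pi$.

Write

$$\eta_m(\ell)=\frac{[A^m]_{\ell k}}{\pi_\ell},\qquad\varepsilon_m=\max_\ell|\eta_m(\ell)-1|,\qquad v_m=\sum_\ell\pi_\ell(\eta_m(\ell)-1)^2.$$

Since also $v_m=\sum_\ell[A^m]_{\ell k}(\eta_m(\ell)-1)$, we have $v_m\le\min\{\varepsilon_m,\varepsilon_m^2\}$.

The value $\eta_{m+1}(\ell)$ is an average of the values $\eta_m(u)$, with weight $F(u,\ell)/\pi_\ell$ on $u\neq\ell$ and weight $a_{\ell\ell}$ on $\ell$. Thus $\varepsilon_m$ is nonincreasing, and $v_m-v_{m+1}$ is the $\pi$-weighted sum of the variances of these averages. Heavy agents have $a_{\ell\ell}\ge1/2$, so

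$$v_m-v_{m+1}\ge\frac12\sum_{\ell\text{ heavy}}\ \sum_uF(u,\ell)\big(\eta_m(u)-\eta_m(\ell)\big)^2.$$

Any agent $u$ can reach any heavy agent $\ell$ by a simple path whose moves end at heavy agents and carry flow at least $\pi_uq/(4K)$. The Cauchy–Schwarz inequality along this path gives

$$\pi_u\big(\eta_m(u)-\eta_m(\ell)\big)^2\le\frac{8K^2}{q}(v_m-v_{m+1}).$$

Sum over $u$ and apply Jensen's inequality, using $\sum_u\pi_u\eta_m(u)=1$. For every heavy $\ell$, we obtain

$$(\eta_m(\ell)-1)^2\le R(v_m-v_{m+1}).$$

For a light $u$, the value $\eta_m(u)$ equals $\eta_{m-1}$ at the heavy agent preceding $u$ on its cycle. It follows that $\varepsilon_1\le1/q\le R$, and that $\varepsilon_m^2\le R(v_{m-1}-v_{m+1})$ for $m\ge1$. Summing the latter inequality over the indices $m+1,\dots,m+N$ yields

$$N\varepsilon_{m+N}^2\le2Rv_m\le2R\min\{\varepsilon_m,\varepsilon_m^2\}.$$

Hence $\varepsilon_m\le y$ implies $\varepsilon_{m+N}\le y/2$ for $N=\lceil8R/\max\{y,1\}\rceil$. These $N$ steps contribute at most $8R\min\{y,1\}+y$ to $\sum_m\varepsilon_m$. Summing over $y=R,R/2,R/4,\dots$ proves the lemma. □

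On a complete graph, $A=\pi\mathbb 1^\top$ has no transient. The next theorem covers all other graphs.

**Theorem 3.** *Under Assumptions 1–3, fix a non-complete graph with vertex connectivity $\kappa$, and let $D=\min\{K-\kappa,\,M-1\}$.*

*(a) For $\alpha<1/2$, a doubly-stochastic constant policy that depends only on the graph achieves, on every task,*
$$T_\alpha=O_\alpha\Big(\frac{K^7B+\log M}{\Phi^\star}\Big).$$

*(b) For $\alpha\ge1/2$, every task admits a constant policy with*
$$T_\alpha=O_\alpha\Big(\frac{K^8B+K\log M}{\Phi^\star}\;b^D\Big).$$

*(c) For $\alpha>1/2$, there are an agent $k$ and a task with $\Phi^\star=\bar\Phi\ge1/3$ and $B=O_\alpha(K\log K)$ such that every policy has*
$$p_{k,n}>e^{-\alpha n\Phi^\star}\qquad\text{for all }1\le n\le\frac{b^D}{e\kappa}.$$
*In particular, every policy has $T_\alpha>b^D/(e\kappa)$ on this task.*

*Proof.* Suppose $\pi$ is positive and $\Phi(\pi)\ge\alpha'\Phi^\star$ for some $\alpha'>\alpha$. Lemmas 3 and 4 give a constant policy with

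$$T_\alpha=O\Big(\frac{KBR\log R+\log M}{(\alpha'-\alpha)\,\Phi^\star}\Big). \tag{11}$$

For (a), take $\pi$ uniform. Then $R=32K^5$, and Lemma 1(a) allows $\alpha'=1/2$.

For (b), define $\alpha'$ by $\alpha'/(1-\alpha')=b(1+1/D)$. Then $\alpha'-\alpha\ge\alpha(1-\alpha)/(2D)$. Lemma 1(b), applied to $\alpha'$, gives a vector with

$$1/K\le\pi_{(K)}\le b^D(1+1/D)^D\,\pi_{(\kappa)}\le e\,b^D\pi_{(\kappa)}.$$

Thus $R\le32eK^5b^D$ and $\log R=O_\alpha(K)$. Substitution in (11) proves (b).

For (c), choose a set $S$ of size $\kappa$ that separates some $\ell$ from some $k$. Put $V_0=\{\ell\}$ and $V_D=S$. Take singletons $V_1,\dots,V_{D-1}$ among the other $K-\kappa-1$ agents. Choose $c$ so that $r=b/(1+1/D)$. Then

$$r^D\ge b^D/e,\qquad\alpha-c\ge\frac{\alpha(1-\alpha)}{D+1}.$$

With the smallest permitted $H_j$, (7) gives $B=O_\alpha(K\log K)$. Lemma 2 gives $\Phi^\star=\bar\Phi\ge1/3$.

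Consider any policy and any $n\le b^D/(e\kappa)$. For the weights of agent $k$ at time $n$, the cut inequality (10) reads

$$W_0\le n\kappa W_D\le r^DW_D.$$

The inequalities $W_{j-1}>rW_j$ therefore cannot all hold, and Lemma 2 gives $p_{k,n}>e^{-\alpha n\Phi^\star}$. □

**Remark 1.** *By Lemma 1(a), optimizing the Perron vector at most doubles the exponent of a doubly-stochastic policy. Chain tasks with $1/2<c<\alpha$ and $\alpha\downarrow1/2$ show that this factor is sharp. Theorem 3 shows that, when $M$ and $K-\kappa$ are proportional to $K$, no fixed fraction of the optimum above one half can be guaranteed in subexponential time. This includes graphs with connectivity as large as $K/2$.*

**Remark 2.** *The delay disappears if the local update may be changed. Following [5], [6], let agent $k$ raise its likelihood in (1) to a power, here $K\pi_k$, and use the doubly-stochastic matrix of part (a). The weights in (2) become $K\pi_\ell[A^m]_{\ell k}$, with relative deviation $|K[A^m]_{\ell k}-1|$ from $\pi_\ell$. Choose a positive $\pi$ with $\Phi(\pi)\ge\frac{1+\alpha}2\Phi^\star$. Lemmas 3 and 4 then give the polynomial bound of part (a) for every $\alpha<1$. Weighting the likelihoods and tuning the Perron vector thus achieve the same exponents, but their settling times can differ exponentially.*

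## IV. Numerical Example

The effect does not require extreme likelihoods. Consider a star with hub $K$, and let $M=K$. For $j=1,\dots,K-1$, hypothesis $\theta_{j+1}$ differs from $\theta_1$ in two independent bits. It changes a bit of agent $j$ from $\mathrm{Bernoulli}(0.01)$ to $\mathrm{Bernoulli}(0.5)$, and a bit of agent $j+1$ in the opposite direction. We may take $B=\log10^4$. The two agents have the functions $f(s)$ and $f(1-s)$, where

$$f(s)=s\log2-\log\big(0.99^{1-s}+0.01^{1-s}\big).$$

The maximizer of $f$ is about $0.620$. The design of [1] therefore sets $\pi_j/\pi_{j+1}\approx1.633$ and attains $\bar\Phi\approx0.546$. A doubly-stochastic policy attains $2f(1/2)\approx0.512$.

Take any leaf $k\ne1$. A vector feasible in (9) with $N=n$ has $\pi_1\le n\pi_K$. Hence $\pi_j\le\rho\pi_{j+1}$ for some $j$, where $\rho=n^{1/(K-1)}$. With $s=t\pi_j$ and $s'=t\pi_{j+1}$, concavity gives

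$$f(s)+f(1-s')\le2f(1/2)+f'(1/2)(s-s').$$

If $s-s'>\rho-1$, then $s>s'>1$ and the left-hand side is nonpositive. Consequently,

$$\Phi_k^\star(n)\le0.5117+0.2635\big(n^{1/(K-1)}-1\big).$$

Table I combines this estimate with Theorem 2(a). Its entries are evaluations of the bound, not simulation results.

TABLE I: Bounds valid for every policy on the star with $K=1000$

| $n$ | $10^{15}$ | $10^{25}$ | $10^{35}$ |
|---|---|---|---|
| Upper bound on $-\frac1n\log p_{k,n}$ | 0.523 | 0.528 | 0.534 |

After $10^{25}$ observations, these agents have collected less than half of the asymptotic gain over a doubly-stochastic policy.

## V. Conclusions

We determined the worst-case cost of maximizing the error exponent through the combination policy, for correctly specified finite-alphabet models. Any fraction below one half of the optimal exponent is available in polynomial time from a doubly-stochastic policy. For a larger fraction $\alpha$, each additional hypothesis can multiply the required time by $\alpha/(1-\alpha)$, up to a limit set by the number of agents and the vertex connectivity. The same ratio governs the exact trade-off with the convergence rate of the beliefs. We have not optimized the polynomial factors, and policies that depend on the observations are outside the scope of the lower bounds.

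## References

[1] P. Hu, M. Kayaalp, and A. H. Sayed, "Optimal combination policies for error exponent maximization in social learning," in *Proc. IEEE ICASSP*, 2025.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Transactions on Information Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[3] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Transactions on Automatic Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[4] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, no. 2, pp. 445–490, 2018.

[5] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

[6] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

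[7] P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, "Optimal aggregation strategies for social learning over graphs," *IEEE Transactions on Information Theory*, vol. 69, no. 9, pp. 6048–6070, 2023.

[8] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[9] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[10] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM Journal on Control and Optimization*, vol. 48, no. 1, pp. 33–55, 2009.

[11] S. Roch, "Bounding fastest mixing," *Electronic Communications in Probability*, vol. 10, pp. 282–296, 2005.

[12] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816, 2021.

[13] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, no. 1, pp. 65–103, 1967.

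[14] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *Journal of Theoretical Probability*, vol. 9, pp. 459–510, 1996.
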